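# Is KL Regularization Enough to Learn in Any Environment? Horizon-Free Regret for Multi-Turn RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization is known to remove structural complexity measures from the regret of single-turn Reinforcement Learning from Human Feedback (RLHF). The known proofs need a realizable model and a bounded likelihood ratio between the optimal and reference policies. That ratio can be unbounded once a stochastic user or tool responds between turns. We show that neither ingredient is necessary. For rewards in $[0,R]$, a regularization coefficient $\beta\le R$ and an arbitrary finite policy class $\Pi$, a multiplicative-weights algorithm has expected regret at most
$$\frac{8R^2}{\beta}\,e^{1+R/\beta}\log|\Pi|$$
against every policy in $\Pi$. The environment may be unknown, history-dependent and chosen adversarially in each episode. The bound does not depend on the number of episodes, turns, actions or states, and it is optimal up to a factor $O((R/\beta)^3)$.

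Adaptive data collection is essential. The best rate from $n$ offline episodes has exponent exactly $\alpha$, where $1/\alpha-\alpha+2\log(1/\alpha)=R/\beta$. We also obtain horizon-free guarantees for Bradley–Terry feedback, for Nash learning without a preference model, and for transfer from imperfect reward models.

## 1 Introduction

RLHF maximizes reward minus $\beta$ times a KL divergence from a reference policy. Huang, Li, Dann and He (2025) observed that this penalty also simplifies exploration: in a contextual bandit, a policy with high regularized value must cover the optimal policy. They used this fact to transfer from imperfect reward models and from the learner's own distilled policy, which they call *self-transfer*. After a burn-in exponential in $R/\beta$, their regret is $\tilde O(\sqrt T)$ with no structural complexity measure.

This suggests a basic question. *Is KL regularization by itself enough to make reinforcement learning sample-efficient?* The bandit case leaves the main difficulties untouched. A language agent interacts over many turns with users and tools whose behavior is random, hard to model and liable to change. Its policy class need not contain an optimal policy. Without regularization, competing with an arbitrary policy class can require a number of episodes exponential in the horizon (Jia et al., 2023). The same holds for learning under adversarial transitions (Tian et al., 2021).

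We answer the question affirmatively and determine the cost in $R/\beta$ up to a polynomial factor. Our contributions are as follows.

- In Sec. 3, we find exactly which moments of the optimal policy's likelihood ratio are controlled by regularization, apart from the critical moment. The coverage coefficient of Huang et al. can be unbounded when $R/\beta>3/2+2\log 2$. We deduce the exact offline rate exponent $\alpha\sim\beta/R$. Any learner needs at least $1/\alpha$ rounds of data collection to approach the rate $1/n$.

- In Sec. 4, we prove the main result. **T**urn-wise **P**olicy **A**ggregation (TPA) has bounded regret against any finite policy class in any sequence of environments. It uses no value class, transition model, coverage condition or resets. If its scores come from an imperfect reward model, it pays only for that model's squared error on its own trajectories. A lower bound shows that the factor $e^{R/\beta}$ is unavoidable.

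- In Sec. 5, we apply the theorem to transfer and to preference feedback. With observed rewards, a source reward model of known accuracy $\zeta$ reduces the exponent from $R/\beta$ to $2\zeta/\beta$, and this is optimal. We also treat prompt-wise transfer and Nash learning, two directions left open by Huang et al.

### 1.1 Related Work

**Sample Complexity in RLHF.** Xie et al. (2024) prove coverability-based guarantees for deterministic transitions. Zhao et al. (2025) obtain logarithmic regret in bandits and MDPs, using reward or value classes of bounded eluder dimension. Ji et al. (2026) sharpen the multi-armed case. Hong et al. (2026) allow misspecification at a cost linear in $T$.

The closest dimension-free result is by Wang, Hong and Wang (2026), building on Wu et al. (2025). For one turn, $R=1$ and a realizable model class of size $N$, they prove regret $O(\beta^{-1}e^{2/\beta}\log T\log(NT/\delta))$. For general preferences their factor is $e^{3/\beta}$. Those bounds hold with high probability, whereas ours hold in expectation. Ours allow any number of turns and adversarial dynamics, need no realizability, and have the optimal exponent.

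**Stochastic Transitions.** For discounted tabular MDPs, Liu (2026) shows that the reference policy covers the optimal policy up to a power law of exponent $1+O(R/\beta)$, where $R$ is the effective horizon. That paper also derives offline bounds and proves, using a chain, that this order is necessary when $\beta\ge R$. The power-law phenomenon in Sec. 3 is therefore due to Liu. We add the exact exponent in the episodic setting for every $R/\beta$, and a lower bound for arbitrary batched designs. Our hard instance is a variant of that chain.

**Online Learning Tools.** TPA follows the importance-weighting scheme of Exp4 (Auer et al., 2002). Its terminal update has the form of Prod (Cesa-Bianchi et al., 2007) and Soft-Bayes (Orseau et al., 2017). It also uses implicit updates (Kulis and Bartlett, 2010) and truncated importance weights (Ionides, 2008). The new step is the accounting of KL costs within an episode, which removes the horizon. The proof of Lem. 3.1 uses the Bellman function method (see Slavin and Vasyunin, 2011).

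## 2 Preliminary

### 2.1 Mathematical Formulation of Multi-Turn RLHF

The action set $\mathcal A$ and the observation set are finite, and an episode has $H$ turns. At turn $h$ the learner sees the history $x_h=(o_1,a_1,\dots,o_h)$, where $o_1$ is the prompt, and chooses $a_h$. An *environment* $M$ consists of the law of $o_1$ and arbitrary kernels $M(o_{h+1}\mid x_h,a_h)$. The episode ends with the trajectory $\tau=x_{H+1}$ and a reward $r(\tau)\in[0,R]$. A random reward is handled by including it in $o_{H+1}$.

A policy maps histories to distributions on $\mathcal A$ and induces a trajectory law $P^\pi$. The reference policy $\mu$ has full support. The objective is
$$J(\pi)=\mathbb E^{\pi}\Big[r(\tau)-\beta\sum_{h=1}^H \mathrm{KL}\big(\pi(\cdot|x_h)\,\|\,\mu(\cdot|x_h)\big)\Big].$$

Put $\lambda:=R/\beta$. Starting from $v(\tau)=r(\tau)/\beta$, define
$$q(x,a)=\mathbb E_{o\sim M(\cdot|x,a)}v(x,a,o),\qquad v(x)=\log\sum_a\mu(a|x)e^{q(x,a)},\qquad \pi^*(a|x)=\mu(a|x)e^{q(x,a)-v(x)}.$$
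Both $q$ and $v$ take values in $[0,\lambda]$. Under any policy, $\sum_h\log(\pi^*/\mu)(a_h|x_h)$ has the same mean as $r(\tau)/\beta-v(x_1)$. This gives the standard identity
$$J(\pi^*)-J(\pi)=\beta\,\mathrm{KL}(P^\pi\|P^{\pi^*}).\tag{1}$$

The learner has a class $\Pi=\{\pi_1,\dots,\pi_N\}$. It is convenient to impose a per-turn version of the ratio condition of Huang et al.

**Assumption 2.1.** Every $\pi\in\Pi$ satisfies $|\log(\pi(a|x)/\mu(a|x))|\le\lambda$ for all $x,a$.

The optimal policy above satisfies this condition, although its trajectory ratio can be far larger than $e^\lambda$. The condition also costs nothing for other policies.

**Lemma 2.2.** *For every policy $\pi$ there is a policy $\pi^\flat$ satisfying Assump. 2.1 such that $J(\pi^\flat)\ge J(\pi)$ for every environment and every reward in $[0,R]$. The distribution $\pi^\flat(\cdot|x)$ is computed from the values of $\pi$ and $\mu$ along $x$.*

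**Additional Notation.** We write $\mathbb H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and recall that $\mathbb H^2\le\mathrm{KL}$. We set $f(y)=y\log y-y+1$ and
$$\Gamma:=8R^2\beta^{-1}e^{1+R/\beta}.$$

### 2.2 Online Learning and Reward Transfer Setting

In episode $t$ the learner uses a policy $\pi^t$. An adversary chooses an environment $M_t$ and a reward $r_t$ based on all earlier episodes. These define an objective $J_t$. The learner sees only its own trajectory $\tau_t$ and a score $\hat r_t\in[0,R]$. The score may be the true reward $r_t(\tau_t)$ or the output of an imperfect reward model. The regret against $\pi$ is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big[J_t(\pi)-J_t(\pi^t)\big].$$

In the transfer setting, the environment and the true reward $r^*$ are fixed. As in Huang et al., the learner is given source rewards $r^1,\dots,r^W$ with values in $[0,R]$, together with their optimal policies $\pi^*_{r^w}$. We write $\Delta_{\min}=\min_w[J(\pi^*)-J(\pi^*_{r^w})]$.

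## 3 The Limits of Regularization: A Policy Coverage Perspective

### 3.1 Structural Property under Stochastic Transitions

Let $\mathcal L=\prod_h\pi^*(a_h|x_h)/\mu(a_h|x_h)$. With deterministic transitions this product telescopes and is at most $e^\lambda$. With stochastic transitions, only some of its moments are controlled. The function
$$\Lambda(z)=\frac1z-z+2\log\frac1z$$
decreases from $\infty$ to $0$ on $(0,1]$. Let $\alpha\in(0,1)$ solve $\Lambda(\alpha)=\lambda$. Then $\alpha\lambda\to1$ as $\lambda\to\infty$.

**Lemma 3.1 (Critical Moment).** *Fix $\lambda,\theta>0$. The supremum of $\mathbb E^{\pi^*}[\mathcal L^\theta]$ over all problems with $R/\beta=\lambda$ is finite if $\theta<\alpha/(1-\alpha)$. It is infinite if $\theta>\alpha/(1-\alpha)$.*

The case $\theta=1$ is the coverage coefficient $\mathrm{Cov}^{\pi^*|\mu}$ of Huang et al., taken over trajectories. It is unbounded when $\lambda>\Lambda(1/2)\approx2.89$, although the value gap of $\mu$ is at most $R$. Their bound on coverage by the value gap therefore has no horizon-free analogue in this range.

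### 3.2 New Insights for Multi-Turn Learning

A *$D$-batch learner* collects $D$ batches of $n$ episodes and then outputs a policy. The policies used in a batch may depend in any way on $\Pi$ and on earlier batches.

**Theorem 3.2 (Limited Adaptivity).** *Consider a fixed environment with observed rewards. Suppose $\Pi$ satisfies Assump. 2.1 and contains $\pi^*$.*

*(i) For every $\alpha'\in(0,\alpha)$, there is an estimator using $n$ episodes of $\mu$ that satisfies, with probability at least $1-\delta$,*
$$J(\pi^*)-J(\hat\pi)\le C_{\lambda,\alpha'}\,\beta\Big(\frac{\log(2N/\delta)}{n}\Big)^{\alpha'}.$$

*(ii) Fix $\alpha'>\alpha$ and $D\ge1$. For every $n$ there is a family of problems with $H,\log N=O(\log 2n)$ on which every $D$-batch learner has worst-case expected value gap $\Omega(\beta n^{-\alpha'D})$. The implied constants depend only on $\lambda,\alpha',D$.*

For large $\lambda$, offline learning to accuracy $\varepsilon$ thus takes roughly $\varepsilon^{-R/\beta}$ episodes. Our algorithm avoids this cost by following two principles.

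**Principle 1: Collect Data with the Current Policy.** In a bandit, $\mu$ already covers $\pi^*$ within a factor $e^\lambda$. With stochastic transitions, the learner must repeatedly improve its data collection to reach the fast rate at all.

**Principle 2: Charge the KL Cost at Every Turn.** The KL cost of each candidate policy is visible during the episode. The learner can therefore reduce a candidate's weight before any reward arrives. The same cost justifies capping importance weights. Beyond about $e^\lambda$, additional weight costs more in KL than it can return in reward.

## 4 Provably Efficient Learning in Arbitrary Environments

Assume $\lambda\ge1$, which can be arranged by increasing $R$. Set
$$B=e^{\lambda+1},\qquad c=\frac{\lambda}{\lambda+1},\qquad \eta=\frac1{8\lambda^2B}.$$

**Outline of Main Algorithm.** Candidate $i$ has a weight $u_i>0$, which persists across episodes. It also has an importance weight $L_i\in(0,B]$, which is reset in each episode. At the current history $x$, abbreviate $\pi_i=\pi_i(\cdot|x)$ and $\mu=\mu(\cdot|x)$. Define
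$$U=\sum_iu_i,\qquad S=\sum_iu_iL_i,\qquad p[u]=\frac{\sum_iu_iL_i\pi_i+(U-S)_+\,\mu}{\max\{U,S\}},$$
$$\xi_i(p)=\mathrm{KL}(p\|\mu)-L_i\,\mathrm{KL}(\pi_i\|\mu)+c\,L_i\,\mathrm{KL}(\pi_i\|p).$$
The first two terms of $\xi_i$ compare the learner's KL cost with the candidate's. The third is a credit that pays for the variance and the capping of $L_i$.

> **Algorithm 1: Turn-wise Policy Aggregation (TPA)**
>
> **Input:** positive prior weights $u_i^0$ summing to $1$. Set $u\leftarrow u^0$.
>
> **For** each episode $t=1,2,\dots$:
>
> 1. Set $L_i\leftarrow1$ for all $i$.
> 2. **For** each turn $h=1,\dots,H$:
>    - (a) Replace $u$ by the solution $u'$ of $u_i'=u_i\exp\big(\eta\,\xi_i(p[u'])\big)$, $i\in[N]$.
>    - (b) Draw $a_h$ from $p=p[u']$. Set $L_i\leftarrow\min\{B,\ L_i\pi_i(a_h)/p(a_h)\}$.
> 3. Observe $\hat r_t$. Set $u_i\leftarrow u_i\big(1+\eta(L_i-1)\hat r_t/\beta\big)$.

Let $u^t$ be the weights at the start of episode $t$. Given $u^t$, the distribution $p$ is a deterministic function of the history. This function is the policy $\pi^t$.

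### 4.1 Details for Alg. 1

The next three lemmas hold under Assump. 2.1. The first shows that the implicit update is easy to solve. In the analysis we take it to be solved exactly.

**Lemma 4.1 (Implicit Update).** *Step 2(a) has a solution. It is obtained by rescaling the fixed point of a $5/6$-contraction, one application of which takes $O(N|\mathcal A|)$ arithmetic operations.*

The other two lemmas show that total weight is never created, while a candidate that beats the learner gains weight.

**Lemma 4.2 (Total Weight).** *On every sample path, $\sum_iu_i^t\le1$ for all $t$.*

**Lemma 4.3 (Weights Track Regret).** *Suppose $r_t\le R$. Let $\mathbb E_t$ denote expectation given the past and $(M_t,r_t)$. Then for every $i$,*
$$J_t(\pi_i)-J_t(\pi^t)\le\frac\beta\eta\,\mathbb E_t\log\frac{u_i^{t+1}}{u_i^t}+\frac{2B}\beta\,\mathbb E_t\big(r_t(\tau_t)-\hat r_t\big)^2.$$

### 4.2 Main Theorem and Interpretation

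**Theorem 4.4 (Total Regret).** *Let $R\ge\beta$ and let $\Pi$ satisfy Assump. 2.1. Consider any adaptively chosen environments $M_t$, bounded rewards $r_t\le R$ and scores $\hat r_t\in[0,R]$. For every $i$ and $T$, TPA satisfies*
$$\mathrm{Reg}_T(\pi_i)\le\frac{e^{1+R/\beta}}{\beta}\Big(8R^2\log\frac1{u_i^0}+2\,\mathbb E\sum_{t=1}^T\big(r_t(\tau_t)-\hat r_t\big)^2\Big).$$
*If the rewards lie in $[0,R]$, the same bound holds for an arbitrary finite class $\Pi$, by running TPA on the policies $\pi_i^\flat$.*

*Proof.* Sum Lem. 4.3 over $t$. The logarithms telescope, and $u_i^{T+1}\le1$ by Lem. 4.2. The last claim follows from Lem. 2.2. ∎

With observed rewards and a uniform prior, the regret is at most $\Gamma\log N$ for all $T$. In a fixed environment, a uniformly chosen iterate is therefore within $\varepsilon$ of the best policy in $\Pi$, in expectation, once $T\ge\Gamma\log N/\varepsilon$. The exponent of $1/\varepsilon$ has dropped from $1/\alpha$ to $1$.

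The factor $e^\lambda$ is necessary already for a single turn.

**Theorem 4.5 (Lower Bound).** *Let $\lambda\ge3$, $K=\lceil e^\lambda\rceil$ and $N=K^m$ for an integer $m\ge1$. There is a family of one-turn problems with observed rewards, whose optimal policies form a class of size $N$, on which every learner has worst-case regret at least*
$$\frac{\beta e^\lambda\log N}{32\lambda}\qquad\text{for all }T\ge mK/4.$$
*For each $\varepsilon\le\beta/12$, there is also such a family on which an expected value gap of $\varepsilon$ requires at least $\beta e^\lambda\log N/(64\lambda\varepsilon)$ episodes.*

Up to a factor $O(\lambda^3)$, adversarial multi-turn learning with a misspecified class has the same minimax regret as a realizable stochastic bandit.

## 5 From Scores to Reward Transfer and Human Preferences

The environment is fixed throughout this section.

**Transfer from Imperfect Reward Models.** A source policy can serve as a candidate or as the reference policy.

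**Corollary 5.1.** *Suppose the true reward is observed and $R\ge\beta$.*

*(a) If $\pi^*\in\Pi$, then without knowing the quality of the sources one can achieve*
$$\mathrm{Reg}_T(\pi^*)\le\min\{\Gamma\log(2N),\ T\Delta_{\min}+\Gamma\log(2W)\}.$$

*(b) Suppose a given source is known to satisfy $|r^*-r^w|\le\zeta$, where $\zeta\ge\beta/2$. Then one can achieve, for every $\pi\in\Pi$,*
$$\mathrm{Reg}_T(\pi)\le32\zeta^2\beta^{-1}e^{1+2\zeta/\beta}\log N.$$
*The exponent $2\zeta/\beta$ is optimal.*

A rule that selects a source for each prompt, or for each turn, is itself a policy satisfying Assump. 2.1. Part (a) therefore also holds for any finite family of such rules. In that case $W$ is the number of rules and $\Delta_{\min}$ is the gap of the best one.

**Bradley–Terry Feedback.** Now the learner rolls out $\tau_t$ from $\pi^t$ and, independently given the same prompt, $\tilde\tau_t$ from $\mu$. It sees a binary label with mean $\sigma(r^*(\tau_t)-r^*(\tilde\tau_t))$, where $\sigma$ is the logistic function.

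**Corollary 5.2.** *Let $\mathcal R$ be a finite class of $[0,R]$-valued rewards containing $r^*$. Suppose every member is within $\zeta\ge\beta/4$ of a given source $r^w$ in sup norm. For any finite $\Pi$, one can achieve*
$$\mathrm{Reg}_T(\pi)\le\frac{e^{1+4\zeta/\beta}}\beta\big(128\zeta^2\log N+16e^{2R}\log|\mathcal R|\big)\qquad\text{for all }\pi\in\Pi.$$

When there is no source, take $r^w\equiv R/2$ and $\zeta=R/2$. The dynamics remain arbitrary.

**General Preferences.** Let $\mathbb P(\tau\succ\tau')=1-\mathbb P(\tau'\succ\tau)$ be any preference function. Following Munos et al. (2024) and Shani et al. (2024), define
$$\mathcal G(\pi,\pi')=\mathbb P(\pi\succ\pi')-\tfrac12-\beta\,\mathrm{KL}(P^\pi\|P^\mu)+\beta\,\mathrm{KL}(P^{\pi'}\|P^\mu),$$
where the two rollouts are independent given a common prompt. A policy $\pi^\dagger$ is an equilibrium if $\mathcal G(\pi,\pi^\dagger)\le0$ for all $\pi$.

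We use the self-play reduction (Dudík et al., 2015; Swamy et al., 2024). The learner rolls out $\pi^t$ twice and gives the first rollout a score of $1$ if it wins and $0$ otherwise. Weight updates made during the second rollout are discarded.

**Corollary 5.3.** *Let $\beta\le1$. For any finite $\Pi$ and every $\pi\in\Pi$, self-play TPA with a uniform prior satisfies*
$$\mathbb E\sum_{t\le T}\mathcal G(\pi,\pi^t)\le8\beta^{-1}e^{1+1/\beta}\log N.$$
*If $\Pi$ contains an equilibrium, then, with the maximum taken over all policies,*
$$\mathbb E\sum_{t\le T}\max_{\pi'}\mathcal G(\pi',\pi^t)\le10\beta^{-3}e^{1+1/\beta}\log N.$$

No class of preference models is needed. Source policies can be included through the prior, as in Coro. 5.1(a).

## 6 Conclusion

KL regularization alone gives bounded, horizon-free regret against any finite policy class in any environment. Its cost is $e^{R/\beta}$ up to polynomial factors, and the fast rate requires adaptive data collection.

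Several questions remain. Our online bounds hold in expectation, and a factor of order $\lambda^3$ separates the upper and lower bounds. TPA takes time linear in $|\Pi|$, so large classes call for an oracle-efficient version. Finally, the improved exponent in Coro. 5.1(b) requires knowing which source is accurate and how accurate it is.

## References

- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.
- Cesa-Bianchi, Mansour and Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning.*
- Dudík, Hofmann, Schapire, Slivkins and Zoghi (2015). Contextual dueling bandits. *COLT.*
- Hong, Wang, Gu and Wang (2026). Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053.
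- Huang, Li, Dann and He (2025). Can RLHF be more efficient with imperfect reward models? A policy coverage perspective. *ICML.* arXiv:2502.19255.
- Ionides (2008). Truncated importance sampling. *J. Comput. Graph. Statist.*
- Ji, Zhao, Zhao, Di and Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Jia, Li, Rakhlin, Sekhari and Srebro (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS.*
- Kulis and Bartlett (2010). Implicit online learning. *ICML.*
- Liu (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
- Munos et al. (2024). Nash learning from human feedback. *ICML.*
- Orseau, Lattimore and Legg (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT.*
- Shani et al. (2024). Multi-turn reinforcement learning from preference human feedback. *NeurIPS.*
- Slavin and Vasyunin (2011). Sharp results in the integral-form John–Nirenberg inequality. *Trans. Amer. Math. Soc.*
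- Swamy, Dann, Kidambi, Wu and Agarwal (2024). A minimaximalist approach to reinforcement learning from human feedback. *ICML.*
- Tian, Wang, Yu and Sra (2021). Online learning in unknown Markov games. *ICML.*
- Wang, Hong and Wang (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Wu, Shi, Yang and Shen (2025). Greedy sampling is provably efficient for RLHF. arXiv:2510.24700.
- Xie, Foster, Krishnamurthy, Rosset, Awadallah and Rakhlin (2024). Exploratory preference optimization. arXiv:2405.21046.
- Zhao, Ye, Xiong, Gu and Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.

## Outline of the Appendix

Appx. A–D contain the proofs for Sec. 2–5, respectively. In Appx. A–C we divide rewards and scores by $\beta$, so that $\beta=1$ and $R=\lambda$. We write $V^\pi(x)$ for the expected reward minus the remaining KL cost of $\pi$ from history $x$, and $Q^\pi(x,a)=\mathbb E_oV^\pi(x,a,o)$. Both are at most $\lambda$ whenever $r\le\lambda$.

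## A Proof for Lemma 2.2

Fix a history. For $z\in[e^{-\lambda},1]$, clip each $\pi(a)$ to the interval $[z\mu(a),ze^\lambda\mu(a)]$. The total mass is continuous in $z$, at most $1$ at $z=e^{-\lambda}$, and at least $1$ at $z=1$. Choose $z$ so that the result $\pi'$ is a distribution. It satisfies the ratio bound.

Let $d=\sum_a(\pi-\pi')_+(a)$. The ratio $\pi'/\mu$ equals $ze^\lambda$ where mass was removed and $z$ where mass was added. Hence
$$\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\pi'\|\mu)\ge\sum_a(\pi-\pi')(a)\log\frac{\pi'(a)}{\mu(a)}=\lambda d.\tag{2}$$

Consider an agent with a private flag that is initially on. While the flag is on, the agent draws $a\sim\pi'$, pays $\mathrm{KL}(\pi'\|\mu)$, and keeps the flag on with probability $\min\{1,\pi(a)/\pi'(a)\}$. Once the flag is off, it follows $\mu$, which has nonnegative value.

Let $\tilde V(x)$ be its value with the flag on. At the end of the episode $\tilde V=V^\pi$. If $\tilde V\ge V^\pi$ at the next turn, then $Q^\pi\le\lambda$ and (2) give
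$$\tilde V(x)\ge\sum_a\min\{\pi(a),\pi'(a)\}Q^\pi(x,a)-\mathrm{KL}(\pi'\|\mu)\ge\sum_a\pi(a)Q^\pi(x,a)-\lambda d-\mathrm{KL}(\pi'\|\mu)\ge V^\pi(x).$$
So $\tilde V\ge V^\pi$ everywhere.

Let $g(x)$ be the conditional probability that the flag is on given $x$, and put $\pi^\flat=g\pi'+(1-g)\mu$. After action $a$, Bayes' rule updates $g$ to $g\min\{\pi(a),\pi'(a)\}/\pi^\flat(a)$, whatever the environment. The policy $\pi^\flat$ satisfies the ratio bound and has the same trajectory law as the agent. By convexity, its KL cost at $x$ is at most $g(x)\mathrm{KL}(\pi'\|\mu)$. Therefore $J(\pi^\flat)\ge\mathbb E\tilde V(x_1)\ge J(\pi)$. ∎

## B Proofs for Results in Section 3

### B.1 A Family of Hard Instances

Let $K$ be a large even integer, and let $\mu$ be uniform on $[K]$. Put $\bar v=2\log(1/\alpha)$, so that $\lambda-\bar v=1/\alpha-\alpha>0$. Define
$$\bar q=\bar v+\log\frac{1-\alpha^2/K}{1-1/K},\qquad \kappa=\frac{\bar q-\bar v}{\lambda-\bar v}.$$
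Then $K\kappa\to\alpha$ as $K\to\infty$, so $\kappa\in(0,1)$ for large $K$. Fix $\gamma\in(0,1)$ such that $\bar v+\log(1\pm\gamma)\in[0,\lambda]$.

An instance has $\ell+1$ turns, secret *traps* $z_1,\dots,z_\ell\in[K]$ and a secret bit. After each of the first $\ell$ actions, the environment announces a stop with probability $\kappa$, independently of the actions and secrets. It reveals nothing else before the reward, and actions after a stop are irrelevant. The reward is as follows.

- If $a_h=z_h$ at some turn up to and including the stop (or at some turn $h\le\ell$, if there is no stop), the reward is $0$.
- If the episode stops and no trap has been played, the reward is $\lambda$.
- Otherwise the reward is $\bar v+\log(1\pm\gamma)$, with the plus sign when the parity of $a_{\ell+1}$ equals the secret bit.

Call a history *alive* if it contains no stop and no trap. Alive histories at the last turn have $v=\bar v$. The identities
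$$\kappa\lambda+(1-\kappa)\bar v=\bar q,\qquad(1-1/K)e^{\bar q}+1/K=e^{\bar v}$$
then show by backward induction that all alive histories have $v=\bar v$. So $\pi^*$ plays the trap with probability $\alpha^2/K$. The probabilities of staying alive for one turn under $\pi^*$ and $\mu$ are
$$b_*=(1-\alpha^2/K)(1-\kappa),\qquad b_0=(1-1/K)(1-\kappa).$$
They satisfy
$$\lim_{K\to\infty}\frac{\log b_*}{\log b_0}=\frac{\alpha^2+\alpha}{1+\alpha}=\alpha.\tag{3}$$

### B.2 Proof for Lemma 3.1

**Above the threshold.** On the instances of Appx. B.1, the trajectories that stay alive give
$$\mathbb E^{\pi^*}\mathcal L^\theta\ge(1-\gamma)^\theta\big(b_*^{1+\theta}/b_0^\theta\big)^\ell.$$
If $\theta/(1+\theta)>\alpha$, then by (3) the base exceeds $1$ for large $K$. Let $\ell\to\infty$.

**Below the threshold.** Let $s=\theta/(1+\theta)<\alpha$, so that $\Lambda(s)>\lambda$. Put $y_0=2\log(1/s)$. Define $\phi(y)=e^{-\theta y}(1-e^{-y})$ on $[0,y_0]$, and continue $\phi$ along its tangent beyond $y_0$.

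On $[0,y_0]$ we have $\phi''(y)=e^{-\theta y}(\theta^2-(1+\theta)^2e^{-y})\le0$, with equality at $y_0$. So $\phi$ is concave and twice continuously differentiable. Since $\phi'(y_0)/\phi(y_0)=-s/(1-s^2)$, the function $\phi$ is positive on $(0,\Lambda(s))$.

Next let $\psi(z)=z^{1+\theta}\phi(\log z)$ for $z\ge1$. Then
$$\psi''(z)=z^{\theta-1}\big[\phi''+(1+2\theta)\phi'+\theta(1+\theta)\phi\big](\log z).$$
The bracket vanishes up to $y_0$, because $\psi(z)=z-1$ there. It decreases afterwards, because $\phi$ is affine and decreasing. So $\psi$ is also concave.

Put $\delta_0=(\Lambda(s)-\lambda)/2$. At any history, Jensen's inequality for $\psi$ gives
$$\sum_a\pi^*(a)\,e^{\theta(q-v)}\phi(q+\delta_0)=e^{-(1+\theta)(v+\delta_0)}\sum_a\mu(a)\,\psi(e^{q+\delta_0})\le\phi(v+\delta_0).$$
Jensen's inequality for $\phi$ gives $\mathbb E_o\phi(v(x,a,o)+\delta_0)\le\phi(q(x,a)+\delta_0)$.

Let $\mathcal L_h$ be the likelihood ratio accumulated before turn $h$. The two inequalities show that $\mathcal L_h^\theta\,\phi(v(x_h)+\delta_0)$ is a nonnegative supermartingale under $\pi^*$. Let $C$ be the ratio of the maximum to the minimum of $\phi$ on $[\delta_0,\lambda+\delta_0]$. The supermartingale property and Ville's inequality give, for all $Y>0$,
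$$\mathbb E^{\pi^*}\mathcal L^\theta\le C,\qquad P^{\pi^*}\big(\max_h\mathcal L_h>Y\big)\le CY^{-\theta}.\tag{4}$$
∎

### B.3 Proof for Theorem 3.2

**Part (i).** Fix $s\in(\alpha',\alpha)$. Put $\theta=s/(1-s)$ and $\iota=\log(2N/\delta)$. If $n<\iota$, output $\mu$, whose gap is at most $\lambda$. Otherwise let $Y=(n/\iota)^{1-s}$ and $Y'=e^\lambda Y$.

Truncate each policy in $\Pi$ by switching to $\mu$ once its running likelihood ratio exceeds $Y$. A truncated policy $\pi$ has trajectory ratio $\mathcal L_\pi\le Y'$, and
$$J(\pi)=\mathbb E^\mu F_\pi,\qquad F_\pi=\mathcal L_\pi(r-\log\mathcal L_\pi).$$
Let $\hat\pi$ maximize the empirical mean of $F_\pi$ over the truncated policies.

Write $\Delta_\pi=J(\pi^*)-J(\pi)$, and let $\pi_0$ be the truncation of $\pi^*$. Switching to $\mu$ loses at most $\lambda$, so (4) gives $\Delta_{\pi_0}\le\lambda CY^{-\theta}$.

The map $z\mapsto z^2(r-2\log z)$ is $G$-Lipschitz on $(0,\sqrt{Y'}]$, where $G=2\sqrt{Y'}(\lambda+2+\log Y')$. Hence $|F_\pi-F_{\pi_0}|\le G^2$. By (1) and the triangle inequality for $\mathbb H$,
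$$\mathbb E^\mu(F_\pi-F_{\pi_0})^2\le G^2\,\mathbb H^2(P^\pi,P^{\pi_0})\le2G^2(\Delta_\pi+\Delta_{\pi_0}).$$
Bernstein's inequality and a union bound now give, with probability at least $1-\delta$,
$$\Delta_{\hat\pi}-\Delta_{\pi_0}\le2G\sqrt{(\Delta_{\hat\pi}+\Delta_{\pi_0})\iota/n}+\tfrac43G^2\iota/n.$$
By the AM–GM inequality,
$$\Delta_{\hat\pi}\le3\Delta_{\pi_0}+7G^2\iota/n=O\big((\iota/n)^s\log^2(en/\iota)\big)=O\big((\iota/n)^{\alpha'}\big).$$

**Part (ii).** By (3), we can fix $K$ such that $b_*\ge b_0^{\alpha'}$. Put $m=\lceil\log(2Dn)/\log(1/b_0)\rceil$ and $\ell=Dm$. Let $\Pi$ consist of the optimal policies of the $2K^\ell$ instances, and draw the secrets uniformly.

Consider a modified experiment in which an episode of batch $j$ receives reward $0$ if it is still alive after $jm$ turns. In this experiment the first $j$ batches depend on the secrets only through $z_1,\dots,z_{jm}$. The actions and stops of batch $j$ are therefore independent of $z_{(j-1)m+1},\dots,z_{jm}$. So each episode of batch $j$ is alive after $jm$ turns with probability at most $b_0^m\le1/(2Dn)$.

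Let $E$ be the event that no episode is affected by the modification. It has probability at least $1/2$. Neither $E$ nor the output $\hat\pi$ of the modified experiment depends on the secret bit. If the true experiment uses the same randomness, it agrees with the modified one on $E$ for both values of the bit.

Fix the traps, and let $P_0,P_1$ be the optimal trajectory laws for the two bits. The dynamics are the same, and the two policies differ only at alive histories of the last turn. Hence
$$\mathbb H^2(P_0,P_1)=2b_*^\ell\big(1-\sqrt{1-\gamma^2}\big)\ge\gamma^2b_*^\ell.$$
By (1) and the triangle inequality, the gap of any fixed policy, averaged over the bit, is at least $\mathbb H^2(P_0,P_1)/4$. The expected gap is therefore at least
$$\frac{\gamma^2}8\,b_*^{Dm}\ge\frac{\gamma^2}8\Big(\frac{b_0}{2Dn}\Big)^{\alpha'D}.\qquad∎$$

## C Proofs for the Main Algorithm and Results in Section 4

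Every $p[u]$ is a mixture of the $\pi_i$ and $\mu$, so $e^{-\lambda}\le p[u]/\mu\le e^\lambda$. Also, $p[u]$ is unchanged when $u$ is multiplied by a positive scalar.

### C.1 A Useful Lemma

**Lemma C.1.** *If $\nu$ and $p$ are distributions with $\nu,p\le e^\lambda\mu$, then*
$$\Big(\sqrt{\mathrm{KL}(\nu\|\mu)}-\sqrt{\mathrm{KL}(p\|\mu)}\Big)^2\le(\lambda+2)\,\mathrm{KL}(\nu\|p).$$

*Proof.* Let $g(t)=\sqrt{f(t^2)}$. For $t^2=e^z\ne1$ we have $g'(t)^2=z^2/(z-1+e^{-z})$.

For $z<0$ this is at most $2$, since $e^{-z}\ge1-z+z^2/2$. For $z>0$ it is at most $2+z$. That bound is equivalent to $z-2+(2+z)e^{-z}\ge0$, and the left side vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$.

So $g$ is $\sqrt{\lambda+2}$-Lipschitz on $[0,e^{\lambda/2}]$. Now $\sqrt{\mathrm{KL}(\nu\|\mu)}$ is the $L^2(\mu)$ norm of $g(\sqrt{\nu/\mu})$, and likewise for $p$. The triangle inequality bounds the left side of the claim by $(\lambda+2)\mathbb H^2(\nu,p)$. ∎

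### C.2 Proof for Lemma 4.1

Define
$$F_i(z)=u_i\exp\Big(\eta L_i\big[c\,\mathrm{KL}(\pi_i\|p[z])-\mathrm{KL}(\pi_i\|\mu)\big]\Big).$$
The two divergences lie in $[0,2\lambda]$ and $[0,\lambda]$, and $\eta L_i\le1/(8\lambda^2)$. So $F$ maps the box $\{z:e^{-1/8}\le z_i/u_i\le e^{1/4}\}$ into itself. On this box, $F_i(z)\le e^{3/8}z_i$.

Use the norm $\|z\|=\sum_i(1+L_i)|z_i|$. Move $z$ along a segment in the box, and let a dot denote the derivative, which exists almost everywhere. Let $g$ be the numerator of $p[z]$, so that $p[z]=g/\|g\|_1$. Then $\|\dot g\|_1\le2\|\dot z\|$. The derivative of $\mathrm{KL}(\pi_i\|p[z])$ has absolute value at most
$$D_i:=\sum_a\pi_i(a)\frac{|\dot g(a)|}{g(a)}+\frac{\|\dot g\|_1}{\|g\|_1}.$$
Since $\sum_iz_iL_i\pi_i\le g$, we have $\sum_iz_iL_iD_i\le2\|\dot g\|_1\le4\|\dot z\|$. Therefore
$$\|\dot F\|\le4\eta(1+B)e^{3/8}\|\dot z\|\le\tfrac12(1+e^{-2})e^{3/8}\|\dot z\|\le\tfrac56\|\dot z\|.$$
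Let $z$ be the fixed point of this contraction. By scale invariance, $u'=z\exp(\eta\,\mathrm{KL}(p[z]\|\mu))$ solves Step 2(a). ∎

### C.3 Proof for Lemma 4.2

Put $\omega=\eta\lambda=1/(8\lambda B)$. We show that throughout each episode, up to Step 3,
$$U\le1\qquad\text{and}\qquad(1-\omega)U+\omega S\le1.\tag{5}$$
After Step 1 we have $S=U$, so (5) follows from $U\le1$.

**Step 2(a).** Let $U,S,p$ refer to the new weights $u'$. Write
$$s_i=u_i'L_i,\qquad k_i=\mathrm{KL}(\pi_i\|\mu),\qquad k=\mathrm{KL}(p\|\mu),\qquad I=\sum_is_i\,\mathrm{KL}(\pi_i\|p).$$
Expanding the divergences and using the definition of $p$ gives
$$\sum_is_ik_i=\max\{U,S\}\,k+I+(U-S)_+\mathrm{KL}(\mu\|p)\ge Uk+I.\tag{6}$$
It follows that
$$\sum_iu_i'\xi_i=Uk-\sum_is_ik_i+cI\le-\frac I{\lambda+1}.\tag{7}$$

Next, $L_ik_i\ge2\sqrt{k_ik}-k/L_i$ and $\sum_is_i/L_i=U$. Using these facts, then (6), and then Lem. C.1,
$$Sk-\sum_is_iL_ik_i\le Sk+Uk-2\sum_is_i\sqrt{k_ik}\le\sum_is_i\big(\sqrt{k_i}-\sqrt k\big)^2\le(\lambda+2)I.$$
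Since $cL_i\le B$ and $\lambda+2\le B$, we obtain
$$\sum_iu_i'L_i\xi_i\le(\lambda+2)I+BI\le2BI.\tag{8}$$

The implicit update gives $u_i=u_i'e^{-\eta\xi_i}\ge u_i'(1-\eta\xi_i)$, so $u_i'-u_i\le\eta u_i'\xi_i$. By (7), $U$ does not increase. By (7) and (8), the increase in $(1-\omega)U+\omega S$ is at most
$$\eta I\Big(-\frac{1-\omega}{\lambda+1}+\frac1{4\lambda}\Big)\le0,$$
because $\omega\le1/2$ and $\lambda\ge1$.

**Step 2(b).** The value of $U$ is unchanged. For every action $a$, the new value of $S$ is at most
$$\sum_is_i\frac{\pi_i(a)}{p(a)}\le\max\{U,S\}.$$
So (5) is preserved.

**Step 3.** The new total weight is $(1-\eta\hat r_t)U+\eta\hat r_tS$. Since $0\le\eta\hat r_t\le\omega$, this is a convex combination of the two quantities in (5). It is therefore at most $1$, which starts the induction for the next episode. ∎

### C.4 Proof for Lemma 4.3

Fix $i$ and the episode. Write $L=L_i$ and $V=V^{\pi_i}$, and consider
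$$Z=L\,V(x)-c\,f(L).$$
At history $x$, let $a\sim p$, let $x'$ be the next history, and let $\tilde L=L\pi_i(a)/p(a)$ be the uncapped weight. Direct computation gives
$$\mathbb E[\tilde LV(x')\mid x]=L\big(V(x)+\mathrm{KL}(\pi_i\|\mu)\big),\qquad\mathbb E[f(\tilde L)\mid x]=f(L)+L\,\mathrm{KL}(\pi_i\|p).$$

For $y\ge B$, the function $y\mapsto yV(x')-cf(y)$ has derivative
$$V(x')-c\log y\le\lambda-c(\lambda+1)=0.$$
So capping $\tilde L$ at $B$ can only increase the next value $Z'$. Therefore
$$\mathbb E[Z'\mid x]\ge Z+L\,\mathrm{KL}(\pi_i\|\mu)-cL\,\mathrm{KL}(\pi_i\|p)=Z+\mathrm{KL}(p\|\mu)-\xi_i.$$

Initially $Z$ has mean $J_t(\pi_i)$. At the end it equals $Lr-cf(L)$, where $L$ now denotes the final importance weight and $r=r_t(\tau_t)$. Sum over the turns and subtract $J_t(\pi^t)=\mathbb E_t[r-\sum_h\mathrm{KL}(p_h\|\mu)]$. This gives
$$J_t(\pi_i)-J_t(\pi^t)\le\mathbb E_t\Big[\sum_h\xi_{i,h}+(L-1)r-cf(L)\Big].\tag{9}$$

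We bound the terminal terms with three inequalities:
$$cf(L)\ge\frac{(L-1)^2}{4B},\qquad(L-1)(r-\hat r_t)\le\frac{(L-1)^2}{8B}+2B(r-\hat r_t)^2,$$
$$(L-1)\hat r_t\le\frac1\eta\log\big(1+\eta(L-1)\hat r_t\big)+\frac{(L-1)^2}{8B}.$$
The first holds because $c\ge1/2$ and $f''\ge1/B$ on $(0,B]$. The second is the AM–GM inequality. The third follows from $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, together with $\eta\lambda^2=1/(8B)$.

On substituting into (9), the $(L-1)^2$ terms cancel. The lemma follows, because the algorithm's updates give
$$\log\frac{u_i^{t+1}}{u_i^t}=\eta\sum_h\xi_{i,h}+\log\big(1+\eta(L-1)\hat r_t\big).\qquad∎$$

### C.5 Proof for Theorem 4.5

Fix $\rho\in(0,1]$. There are $m$ informative prompts, each of probability $\rho/m$. The remaining probability goes to a prompt with zero reward. The reference is uniform on $K$ actions. Each informative prompt has an independent uniform secret action with reward $\lambda$, and its other actions have reward $0$. The optimal value on such a prompt is $\log(1+(e^\lambda-1)/K)\ge0.64$.

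Consider the policy chosen after $n\le mK/(4\rho)$ episodes. Fix an informative prompt, and let $n_0$ be the number of times it has appeared. Given $n_0$, its secret has been found with probability at most $n_0/K$. So the event that $n_0\le K/2$ and the secret has not been found has probability at least $\mathbb E[1-2n_0/K]\ge1/2$.

On this event the posterior is uniform on at least $K/2$ actions. Every policy then has posterior expected value at most $2\lambda/K\le0.3$ on this prompt, and so loses at least $1/3$. Gaps are always nonnegative, so the overall expected gap is at least $\rho/6$.

With $\rho=1$, summing over episodes gives regret at least $mK/24$. With $\rho=12\varepsilon$, an expected gap of at most $\varepsilon$ forces $n>mK/(48\varepsilon)$. Both claims follow from $K\ge e^\lambda$ and $\log N=m\log K\le4m\lambda/3$. ∎

## D Proofs for Results in Section 5

We return to the original units.

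### D.1 Proof for Corollary 5.1

For (a), put prior weight $1/(2N)$ on each member of $\Pi$ and $1/(2W)$ on each source policy. Apply Thm. 4.4 to $\pi^*$ and to the best source.

For (b), apply (1) to the reward $r^w$. For a constant $C$ that does not depend on $\pi$, this gives
$$J(\pi)=C+\mathbb E^\pi[r^*-r^w+\zeta]-\beta\,\mathrm{KL}\big(P^\pi\,\|\,P^{\pi^*_{r^w}}\big).\tag{10}$$
This is our objective with reference policy $\pi^*_{r^w}$ and an observed reward in $[0,2\zeta]$. Apply Thm. 4.4 with $2\zeta$ in place of $R$. For optimality, use Thm. 4.5 with $R=2\zeta$. On those instances $r^w\equiv\zeta$ is a valid source, and its optimal policy is $\mu$. ∎

### D.2 Proof for Corollary 5.2

We use the following standard fact (Cesa-Bianchi and Lugosi, 2006, Sec. 3.3). For an $\eta_0$-exp-concave loss, the exponentially weighted average of $n$ experts with rate $\eta_0$ has cumulative loss within $\eta_0^{-1}\log n$ of every expert.

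View the logistic loss $\ell$ as a function of the predicted reward difference in $[-R,R]$. It satisfies $\ell''\ge e^{-R}(\ell')^2$, so it is $e^{-R}$-exp-concave. Let $\bar r_t$ be the exponentially weighted average of $\mathcal R$ before episode $t$, and put $e_t=r^*-\bar r_t$.

Since $\ell''\ge e^{-R}/4$, the conditional expected excess loss of $\bar r_t$ over $r^*$ is at least $e^{-R}(e_t(\tau_t)-e_t(\tilde\tau_t))^2/8$. Hence
$$\mathbb E\sum_t\big(e_t(\tau_t)-e_t(\tilde\tau_t)\big)^2\le8e^{2R}\log|\mathcal R|.\tag{11}$$

Apply Lem. 2.2 to the objective (10). Run TPA on the resulting class with reference $\pi^*_{r^w}$, reward bound $4\zeta$ and scores
$$\hat r_t=(\bar r_t-r^w+\zeta)(\tau_t)\in[0,2\zeta].$$

Let $\bar e_t(o_1)=\mathbb E^\mu[e_t(\tilde\tau)\mid o_1]\in[-2\zeta,2\zeta]$, and define $r_t=r^*-r^w+\zeta-\bar e_t(o_1)$. Then $r_t\le4\zeta$. A shift that depends only on the prompt does not change value differences, so regret for $r_t$ equals regret for $J$.

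Finally, $r_t(\tau_t)-\hat r_t=e_t(\tau_t)-\bar e_t(o_1)$. By Jensen's inequality, the expected sum of its squares is bounded by (11). Thm. 4.4 gives the claim. ∎

### D.3 Proof for Corollary 5.3

The policy $\pi^t$ is determined by earlier episodes. We may therefore treat the second rollout and the annotator as part of $M_t$, with the label included in the last observation. Take the label as both reward and score, so that $R=1$. Since $\mathcal G(\pi^t,\pi^t)=0$, we have $J_t(\pi)-J_t(\pi^t)=\mathcal G(\pi,\pi^t)$. Thm. 4.4 gives the first claim.

An equilibrium $\pi^\dagger$ is optimal for the reward $\mathbb P(\tau\succ\pi^\dagger)$. Write $k(\pi)=\mathrm{KL}(P^\pi\|P^{\pi^\dagger})$. By (1),
$$\mathcal G(\pi^\dagger,\pi)=-\mathcal G(\pi,\pi^\dagger)=\beta k(\pi).$$
Expanding the bilinear preference term around $\pi^\dagger$ gives
$$\mathcal G(\pi',\pi)=\beta k(\pi)-\beta k(\pi')+\mathbb E_{o_1}\sum_{\tau,\tau'}(P^{\pi'}-P^{\pi^\dagger})(\tau|o_1)\,\big(\mathbb P(\tau\succ\tau')-\tfrac12\big)\,(P^\pi-P^{\pi^\dagger})(\tau'|o_1).$$
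By Pinsker's inequality on each prompt and then the Cauchy–Schwarz inequality, the last term is at most $\sqrt{k(\pi')k(\pi)}$. Maximizing over $k(\pi')\ge0$ yields
$$\max_{\pi'}\mathcal G(\pi',\pi)\le\Big(\beta+\frac1{4\beta}\Big)k(\pi)\le\frac5{4\beta^2}\,\mathcal G(\pi^\dagger,\pi).$$
Sum over $\pi=\pi^t$ and apply the first claim to $\pi^\dagger$. ∎
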